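# Instance-Optimal Sparse Matrix Compression for Smoothness-Regularized Optimization in Cancer Radiotherapy

Claude

*Autonomous unpublished manuscript*

## Abstract

Radiotherapy plans are computed by solving large constrained optimization problems whose cost is driven by a dense nonnegative matrix $A\in\mathbb R^{m\times n}$. To save time, $A$ is replaced by a sparse matrix $S$. Existing randomized sparsifiers control $\|A-S\|_2$ and ignore the smoothness penalty $\|Px\|_2^2$ in the planning objective. Preserving that objective up to a factor $1+O(\tau)$ is instead equivalent, up to constants, to requiring $\|(A-S)x\|_2\le\tau\|Px\|_2$ for all $x$. We determine, up to logarithmic factors, how many nonzeros this takes for each individual matrix. For every nonnegative $A$ and every connected weighted graph defining $P$, stratified sampling of the rows achieves it with $\tilde O(\mathrm{OPT}+n)$ nonzeros, where $\mathrm{OPT}$ is the minimum over all real matrices. The strata can be computed in polynomial time. For a square beamlet grid, we give an explicit formula for $\mathrm{OPT}$ up to logarithmic factors and an algorithm that attains it in nearly linear time. The number of nonzeros per row can be quadratically smaller than for the RMR method of Adeli et al. Our guarantees hold at the optimizer of the sparsified problem, where we show that the feasibility bound stated for RMR fails.

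## 1 Introduction

In radiation therapy, the intensities $x\in\mathbb R^n$ of $n$ beamlets are chosen so that a tumor receives a prescribed dose and healthy tissue is spared. The doses in the patient's $m$ voxels are $Ax$, where the *dose influence matrix* $A$ is nonnegative, tall, and dense because of scatter. Following Adeli et al. [3], we consider the problem

$$
\begin{aligned}
\text{minimize}\quad & F_A(x)=\sum_{i=1}^m\Big(w_i^+(a_i^\top x-\bar y_i)_+^2+w_i^-(\bar y_i-a_i^\top x)_+^2\Big)+\|Px\|_2^2\\
\text{subject to}\quad & Ax\in\mathcal C,\qquad x\ge0 .
\end{aligned}\tag{1}
$$

Here $a_i^\top$ is the $i$-th row of $A$, $\bar y$ is the prescription, and the convex set $\mathcal C$ encodes maximum and mean dose limits. After rescaling the rows, we may assume $0\le w_i^\pm\le1$. The last term is

$$\|Px\|_2^2=\sum_{\{u,v\}}\omega_{uv}(x_u-x_v)^2,$$

a sum over the edges of a weighted graph on the beamlets. The *surrogate problem* is (1) with $A$ replaced by a sparse matrix $S$.

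Adeli et al. proposed Randomized Minor-value Rectification (RMR), which keeps the large entries of each row and redistributes the remaining mass by independent draws. Their results leave open how sparse a faithful surrogate can be, and they suggest that the spectral norm is the wrong measure. In their experiments, the method of Arora et al. [5] has a smaller spectral error than RMR, yet its optimality gap is about ten times larger [3, Table 7]. Their feasibility and optimality theorems also apply a bound for a fixed $x$ to the surrogate's optimizer, which depends on $S$. Section 4.2 shows that this step is invalid.

We measure the error against the smoothness penalty:

$$
\begin{aligned}
\mathrm{err}(E)&=\inf\{\tau\ge0:\ \|Ex\|_2\le\tau\|Px\|_2\text{ for all }x\},\\
\mathrm{OPT}_\tau&=\min\{\mathrm{nnz}(S):\ \mathrm{err}(A-S)\le\tau\}.
\end{aligned}
$$

A small value of $\mathrm{err}(A-S)$ is necessary and sufficient for $F_S/F_A$ to be close to one for all plans and prescriptions. It also bounds the feasibility and optimality gaps of the surrogate's optimizer (Theorem 3.8).

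The minimum defining $\mathrm{OPT}_\tau$ ranges over all real matrices. A competitor may use negative entries, put entries where $A$ vanishes, and coordinate its rows. For an arbitrary $P$, even the case of one row is a sparse regression problem, which is hard to approximate [14]. We show that when $P$ comes from a graph and $A$ is nonnegative and tall, this freedom is worth only logarithmic factors.

- **Every graph (Theorem 3.5).** Split each row into suitable groups and move the mass of each group to one random member. This gives error $\tau$ with $\tilde O(\mathrm{OPT}_\tau+n)$ nonzeros, and the groups can be found in polynomial time. The term $n$ is absorbed when $m\ge n$.
- **Beamlet grids (Theorem 3.6).** Up to logarithmic factors, $\mathrm{OPT}_\tau$ equals an explicit sum over the rows of $A$ and the dyadic squares of the grid. A thresholding rule attains it in nearly linear time.
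- **Comparison with RMR (Corollary 3.7).** On the grid, the number of nonzeros with which RMR guarantees error $\tau\|x\|_2$ suffices, up to logarithmic factors, for error $\tau\|Px\|_2$. For slowly varying plans, this is smaller by a factor of order $\sqrt n$.

## 2 Related Work

One line of work samples entries to minimize $\|A-S\|_2$ [1, 2, 5, 8, 13]. Achlioptas et al. [2] compete with other sampling distributions, as measured by a matrix Bernstein bound. Braverman et al. [8] obtain bounds that are nearly tight on a worst-case family of matrices. These methods do not preserve row sums in general. Since $P\mathbf 1=0$, their error in our sense is then infinite. RMR does preserve row sums, but it does not use the positions of the beamlets.

A second line of work uses additional structure. Jhurani [16] sparsifies a matrix while preserving null spaces. Wang and Li [22] bound the covariance of unbiased sparsifiers that protect given linear statistics. Tefagh et al. [20] compress dose matrices in sparse-plus-low-rank form, a different format from ours. We know of no earlier result that competes with all sparse matrices in the norm induced by a general graph Laplacian.

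Several of our tools are borrowed. Stratified sampling for smooth integrands, and lower bounds from functions that vanish at the nodes, go back to Haber [15] and Bakhvalov [7]. Grouping points in rings around approximate medians is a coreset technique [11]. We use matrix multiplicative weights [6] to reduce a congestion problem to a metric problem, in the spirit of Räcke [19]. Random orders are a standard source of covers with small overlap [9, 12, 17], and clustering by effective resistance was studied in [4]. The multilevel inequality on the grid is of the type used in [23]. The main new ingredients are Lemmas 3.3 and 3.4, which extract good clusterings of the rows from an arbitrary sparse approximation.

**Notations.** Throughout, $A\ge0$ has no zero rows, $n\ge2$, and the graph is connected. A matrix with finite error has the same row sums as $A$, so $\mathrm{OPT}_\tau\ge m$. Let $W$ be the ratio of the largest to the smallest edge weight, and let $\Lambda=\log(2mnW)$. Both $X\lesssim Y$ and $X=\tilde O(Y)$ mean $X\le C\Lambda^C Y$ for an absolute constant $C$.

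We write $L=P^\top P$, $Q(x)=x^\top Lx$, and $L^{+/2}$ for the square root of the pseudoinverse of $L$. With $\delta_u$ denoting a coordinate vector,
$$r(u,v)=\|L^{+/2}(\delta_u-\delta_v)\|_2=\max_{Q(x)\le1}|x_u-x_v|$$
is the square root of the effective resistance. For $u\ne v$ we have $1/(n\omega_{\max})\le r(u,v)^2\le n/\omega_{\min}$. Finally, $a(C)=\sum_{j\in C}a_j$ and $\|A\|_1=\sum_{ij}a_{ij}$. Running times count real arithmetic operations, with eigendecompositions treated as exact.

## 3 Algorithm Description

Let $\Pi$ partition the support of a row $a$ into *strata*. The *stratified sketch* chooses, independently in each stratum $C$, one index $j$ with probability $a_j/a(C)$ and places the value $a(C)$ there. It is unbiased and nonnegative, preserves the row sum, and has $|\Pi|$ nonzeros. Its covariance matrix $H(\Pi)$ satisfies

$$x^\top H(\Pi)x=\sum_{C\in\Pi}\ \sum_{\{j,l\}\subseteq C}a_ja_l(x_j-x_l)^2.\tag{2}$$

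For a pseudometric $D$ on $[n]$, define

$$V_D(\Pi)=\sum_{C\in\Pi}\big(a(C)\operatorname{diam}_DC\big)^2,\qquad \operatorname{med}_k(a,D)=\min_{1\le|X|\le k}\sum_ja_jD(j,X).$$

Good strata must make each row accurate, and they must keep the errors of different rows from accumulating in one direction. The first lemma states that these two conditions suffice. The second obtains strata from $k$-median clusterings. All proofs are in Appendix A.

**Lemma 3.1** (Sampling error). *Sketch the rows independently, using independent and possibly random partitions $\Pi_i$. Suppose that $V_r(\Pi_i)\le\nu$ always holds and that $\sum_i\mathbb E H(\Pi_i)\preceq5\nu L$. Then $\mathrm{err}(A-S)^2\le C_0\Lambda^2\nu$ with probability at least $0.9$, where $C_0\ge1$ is an absolute constant.*

**Lemma 3.2** (Strata from medians). *Let $D$ be a metric on $[n]$ whose nonzero values lie within a factor $(mnW)^{O(1)}$ of each other. For $a\ge0$ and $k\le n$, one can compute in polynomial time a partition with $O(k\Lambda)$ strata and $V_D(\Pi)=O(\operatorname{med}_k(a,D)^2/k)$.*

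Algorithm 1 maintains a pseudometric $d$ that stretches the directions in which error has accumulated. It clusters each row in a combination of $d$ and $r$.

---

**Algorithm 1** Adaptive Stratification

**input** $A$, $P$, $\tau>0$  **output** $S$

1. Set $\nu=\tau^2/(C_0\Lambda^2)$, $T=\lceil m\ln n\rceil$ and $s=1$.
2. Set $Y=0\in\mathbb R^{n\times n}$.
3. For $t=1,\dots,T$:
   - Set $Z=e^Y/\operatorname{tr}e^Y$ and $d(u,v)=\|Z^{1/2}L^{+/2}(\delta_u-\delta_v)\|_2$.
   - For each row, list the partition into singletons and the partitions of Lemma 3.2 for all $k\le n$ and all metrics $r+\lambda d$, where $\lambda\in[1,m]$ is a power of two.
   - Among the listed partitions of row $i$ with $V_r(\Pi)\le\nu$, let $\Pi_i^t$ minimize $|\Pi|/s+V_d(\Pi)/\nu$.
   - If these $m$ minima sum to more than $2$, double $s$ and return to step 2.
   - Add $(m\nu)^{-1}\sum_iL^{+/2}H(\Pi_i^t)L^{+/2}$ to $Y$.
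4. Independently for each row $i$, draw $t\in[T]$ uniformly and sketch the row using $\Pi_i^t$.

---

To compare this algorithm with an arbitrary sparse matrix, we test that matrix on nonnegative functions with small overlap. A sparse row misses most of these functions. On every function that it misses, its error is nonnegative, so no cancellation is possible.

**Lemma 3.3** (Test functions). *Let $d$ be a pseudometric with $\sum_{\{u,v\}}\omega_{uv}d(u,v)^2\le1$, and let $\sigma,\lambda>0$. There are functions $\varphi_u:[n]\to[0,1]$, one for each $u\in[n]$, and a set $U\subseteq[n]$ such that:*

(a) *each vertex lies in the support of $O(\log^3n)$ of the functions;*

(b) *for each $v$, the sum of $\varphi_u(v)$ over those $u$ with $r(u,v)+\lambda d(u,v)\le3\sigma$ is at least $1$;*

(c) *$Q(\varphi_u)\lesssim1/\sigma^2$ for each $u\notin U$, and $\sum_{u\in U}Q(\varphi_u)\lesssim\lambda^2/\sigma^2$.*

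**Lemma 3.4** (Sparse approximations force clusters). *Suppose that $\mathrm{err}(A-S^*)\le\tau$ and that row $i$ of $S^*$ has $k_i$ nonzeros. Let $d\le r$ be a pseudometric with $\sum\omega_{uv}d(u,v)^2\le1$. There are $b_i,c_i\ge0$ with $\sum_ib_i^2\lesssim n\tau^2$ and $\sum_ic_i^2\lesssim\tau^2$, and integers $k_i'\lesssim k_i$, such that*

$$\operatorname{med}_{k_i'}(a_i,\,r+\lambda d)\ \lesssim\ \sqrt{k_i}\,(\tau+\lambda c_i)+b_i$$

*for every row $i$ and every power of two $\lambda\in[1,m]$.*

**Theorem 3.5** (Instance optimality for every graph). *For every nonnegative $A$, every connected weighted graph and every $\tau>0$, Algorithm 1 runs in polynomial time. With probability at least $0.8$, its output satisfies*

$$\mathrm{err}(A-S)\le\tau\qquad\text{and}\qquad\mathrm{nnz}(S)\lesssim\mathrm{OPT}_\tau+n.$$

Now let the graph be the unweighted $2^J\times2^J$ grid, so that $n=4^J$. The symbol $\square$ ranges over its dyadic squares, including single beamlets and excluding the whole grid. For a nonzero vector $y\ge0$, let $\theta_\tau(y)$ be the unique $\theta>0$ with $\theta\sum_l\min(y_l,\theta)=\tau^2$. Put

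$$\kappa_\tau(y)=\sum_l\min\Big(1,\frac{y_l}{\theta_\tau(y)}\Big)=\frac{\tau^2}{\theta_\tau(y)^2},$$

with $\theta_\tau(0)=\infty$ and $\kappa_\tau(0)=0$. The vector $A\mathbf 1_\square$ is the dose delivered by opening the square $\square$. Define

$$N_\tau(A)=m+\sum_i\kappa_\tau(a_i)+\sum_\square\kappa_\tau(A\mathbf 1_\square).$$

To *pack* entries with capacity $c$, make each entry larger than $c$ a singleton. Then scan the other entries, starting a new stratum whenever the current one would exceed mass $c$.

---

**Algorithm 2** Dyadic Stratification

**input** $A$, $\tau>0$  **output** $S$

1. Set $\tau_0=\tau/(J\Lambda\sqrt{2C_0})$. Compute $\theta_i=\theta_{\tau_0}(a_i)$ and $\theta_\square=\theta_{\tau_0}(A\mathbf 1_\square)$.
2. Independently for each row $i$:
   - Call $\square$ *heavy* if $a_i(\square)\ge\theta_\square$. The *home* of a nonzero entry $j$ is the smallest heavy square containing $j$, or the whole grid if there is none.
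   - The *capacity* of $j$ is the minimum of $\tau_0$, $\theta_i$, and all $\theta_\square$ with $j\in\square\subsetneq\mathrm{home}(j)$, rounded down to a power of two.
   - Pack each group of entries that share a home and a capacity, and take the stratified sketch.

---

**Theorem 3.6** (Explicit formula on the grid). *On the grid, $N_\tau(A)\lesssim\mathrm{OPT}_\tau\lesssim N_\tau(A)$ for every nonnegative $A$ and every $\tau>0$. Algorithm 2 runs in time $\tilde O(\mathrm{nnz}(A))$ and returns $\tilde O(\mathrm{OPT}_\tau)$ nonzeros. It achieves $\mathrm{err}(A-S)\le\tau$ with probability at least $0.9$.*

**Corollary 3.7** (Worst-case size). *Algorithm 2 returns $\tilde O(m+\sqrt{m+n}\,\|A\|_1/\tau)$ nonzeros.*

These error bounds hold for all $x$ at once, so they apply to plans chosen after $S$ is known. Let $x_A$ and $x_S$ be optimal for the original and surrogate problems. Suppose that $\mathcal C$ contains the Euclidean ball of radius $\gamma>0$ about the origin. For maximum and mean dose constraints, $\gamma$ can be the smallest rescaled limit.

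**Theorem 3.8** (Guarantees for Problem 1). *If $\mathrm{err}(A-S)\le\tau$, then for all prescriptions, all weights in $[0,1]$ and all such $\mathcal C$:*

(a) *$(1+\tau)^{-2}F_A(x)\le F_S(x)\le(1+\tau)^2F_A(x)$ for every $x$;*

(b) *the Euclidean distance from $Ax_S$ to $\mathcal C$ is at most $\tau\|Px_S\|_2$;*

(c) *$F_A(x_S)\le(1+\tau)^4\big(1+\tau\sqrt{F_A(0)}/\gamma\big)^2F_A(x_A)$.*

*Conversely, if $F_S(x)\le(1+\tau)F_A(x)$ for unit weights, all $x$ and all $\bar y\in\mathbb R^m$, then $\mathrm{err}(A-S)\le\tau$.*

*Remark* 3.9. Any method that stays within the support of $A$ needs the term $n$ in Theorem 3.5. Take an unweighted star with $\ell$ leaves and one row equal to $1/\ell$ on each leaf. A single entry at the center has squared error $1/\ell$. Using $k$ leaves gives squared error at least $1/k-1/\ell$, so matching the center requires $k\ge\ell/2$.

*Remark* 3.10. With $b$ beams, the graph has $b$ components. Restricting a matrix to the columns of one beam does not increase its error. Treating the beams separately therefore gives error $\sqrt b\,\tau$ with $\tilde O(\mathrm{OPT}_\tau+n)$ nonzeros, provided each run succeeds.

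Table 1 compares the guarantees. On the grid $\|Px\|_2^2\le8\|x\|_2^2$, so the last row also implies a spectral bound.

Table 1: Guarantees for $m\ge n$. Here $\mathrm{ns}(A)$ is the numerical sparsity used in [8].

| Method | Number of nonzeros | Bound on $\Vert(A-S)x\Vert_2$ |
|---|---|---|
| AHK06 [5] | $O(\sqrt m\,\Vert A\Vert_1/\tau)$ | $\tau\Vert x\Vert_2$ |
| BKKS21 [8] | $\tilde O\big(\mathrm{ns}(A)\Vert A\Vert_F^2/\tau^2+\sqrt{\mathrm{ns}(A)n}\,\Vert A\Vert_F/\tau\big)$ | $\tau\Vert x\Vert_2$ |
| RMR [3] | $m+\tilde O(\sqrt m\,\Vert A\Vert_1/\tau)$ | $\tau\Vert x\Vert_2$ |
| Algorithm 1 (any graph) | $\tilde O(\mathrm{OPT}_\tau)$ | $\tau\Vert Px\Vert_2$ |
| Algorithm 2 (grid) | $\tilde O(\mathrm{OPT}_\tau)$, at most $\tilde O(m+\sqrt m\,\Vert A\Vert_1/\tau)$ | $\tau\Vert Px\Vert_2$ |

## 4 Examples

### 4.1 A Quadratic Separation from RMR

On the grid, let $m\ge n$ and let every entry of $A$ equal $1/n$. Set $\tau=\sqrt m/k$ with $1\le k\le\sqrt n$. This asks for a root-mean-square dose error of at most $\|Px\|_2/k$.

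By Corollary 3.7, an average of $\tilde O(k)$ nonzeros per row suffices. This is optimal up to logarithmic factors, because a level with $K\in[k,4k]$ squares contributes $mk^2/K$ to $N_\tau(A)$.

Now let RMR make $q$ draws per row, and let $x_j$ be the horizontal coordinate of beamlet $j$ divided by $\sqrt n$. Then $Q(x)\le1$, and the entries of $x$ have variance at least $1/16$. Hence $\mathbb E\,\mathrm{err}(A-S)^2\ge m/(16q)$. To reach mean squared error $\tau^2$, RMR needs $q\ge k^2/16$, which produces $\Omega(k^2)$ nonzeros per row in expectation.

### 4.2 Overfitting to the Sketch

Theorem 3.6 of [3] states that, for RMR with threshold $\epsilon$, the point $x_S$ violates each original constraint by at most $(19+5\log m)\epsilon\|x\|_2$ with probability $0.95$. The following instance on the grid contradicts this.

Take $n$ tumor voxels whose rows form the identity matrix, with prescription $1$, weights $4$ and dose limits $2$. Add one healthy voxel with row $\mathbf 1^\top/n$, prescription $0$ and dose limits $1/4$. Let $n\ge64$ and $\epsilon=32/n$. RMR keeps the identity and replaces the last row by one supported on a set $T$ of size at most $n/32$.

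The plan $\mathbf 1-\mathbf 1_T$ is feasible for the surrogate and has objective at most $8|T|\le n/4$. Thus $\|x_S-\mathbf 1\|_2^2\le n/16$, and the true dose to the healthy voxel is at least $3/4$. The violation is at least $1/2$ for every outcome of the sampling.

Comparison with $x=0$ gives $\|x_S\|_2,\|x_A\|_2\le2\sqrt n$. The stated bound is therefore $O(\log n/\sqrt n)$, whichever of the two norms is meant. The spectral and fixed-vector bounds of [3] are not affected.

### 4.3 Limitations and Broader Impacts

This study is theoretical, and we have not tested the algorithms on patient data. We have not optimized the powers of $\Lambda$, and at clinical sizes they may outweigh the asymptotic savings. Algorithm 1 is polynomial but not fast. Optimality refers to uniform fidelity among sparse matrices. A surrogate built for one prescription, or one in another format, may be smaller.

The results use nothing about radiotherapy beyond the form of (1). They apply to other problems with a nonnegative forward operator and a graph smoothness penalty, such as regularized tomography and deblurring.

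## 5 Conclusion

For a tall nonnegative matrix and any graph smoothness penalty, stratified sampling is as sparse as the best possible surrogate, up to logarithmic factors. On a beamlet grid, the optimal size and the strata can be read off from the rows of the matrix and the doses delivered by dyadic squares. It remains open whether nearly linear time is possible on every graph, and whether the logarithmic factors can be removed.

## References

[1] D. Achlioptas and F. McSherry. Fast computation of low rank matrix approximations. *STOC*, 2001.

[2] D. Achlioptas, Z. Karnin, and E. Liberty. Near-optimal entrywise sampling for data matrices. *NeurIPS*, 2013.

[3] S. Adeli, M. Tefagh, G. Jhanwar, and M. Zarepisheh. Randomized sparse matrix compression for large-scale constrained optimization in cancer radiotherapy. *NeurIPS*, 2024.

[4] V. L. Alev, N. Anari, L. C. Lau, and S. Oveis Gharan. Graph clustering using effective resistance. *ITCS*, 2018.

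[5] S. Arora, E. Hazan, and S. Kale. A fast random sampling algorithm for sparsifying matrices. *APPROX-RANDOM*, 2006.

[6] S. Arora and S. Kale. A combinatorial, primal-dual approach to semidefinite programs. *STOC*, 2007.

[7] N. S. Bakhvalov. On the approximate calculation of multiple integrals. 1959. English translation in *Journal of Complexity*, 31, 2015.

[8] V. Braverman, R. Krauthgamer, A. Krishnan, and S. Sapir. Near-optimal entrywise sampling of numerically sparse matrices. *COLT*, 2021.

[9] G. Calinescu, H. Karloff, and Y. Rabani. Approximation algorithms for the 0-extension problem. *SODA*, 2001.

[10] M. Charikar, S. Guha, É. Tardos, and D. B. Shmoys. A constant-factor approximation algorithm for the $k$-median problem. *Journal of Computer and System Sciences*, 65, 2002.

[11] K. Chen. On coresets for $k$-median and $k$-means clustering in metric and Euclidean spaces and their applications. *SIAM Journal on Computing*, 39, 2009.

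[12] E. Cohen. Size-estimation framework with applications to transitive closure and reachability. *Journal of Computer and System Sciences*, 55, 1997.

[13] P. Drineas and A. Zouzias. A note on element-wise matrix sparsification via a matrix-valued Bernstein inequality. *Information Processing Letters*, 111, 2011.

[14] D. Foster, H. Karloff, and J. Thaler. Variable selection is hard. *COLT*, 2015.

[15] S. Haber. A modified Monte-Carlo quadrature. *Mathematics of Computation*, 20, 1966.

[16] C. Jhurani. Subspace-preserving sparsification of matrices with minimal perturbation to the near null-space. Part I: Basics. arXiv:1304.7049, 2013.

[17] J. R. Lee and A. Naor. Extending Lipschitz functions via random metric partitions. *Inventiones Mathematicae*, 160, 2005.

[18] I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability*, 22, 1994.

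[19] H. Räcke. Optimal hierarchical decompositions for congestion minimization in networks. *STOC*, 2008.

[20] M. Tefagh, G. Jhanwar, and M. Zarepisheh. Sparse plus low-rank matrix embedding with applications in cancer radiotherapy optimization. arXiv:2609.05695, 2026.

[21] J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12, 2012.

[22] Z. Wang and M. Li. Protected unbiased sparsification: A sharp Loewner curve. arXiv:2611.15247, 2026.

[23] H. Yserentant. On the multi-level splitting of finite element spaces. *Numerische Mathematik*, 49, 1986.

# A Proofs

## A.1 Proof of Lemma 3.1

We use two concentration inequalities.

**Theorem A.1** (Pinelis [18]). *If $\xi_l$ are independent mean-zero Euclidean vectors with $\|\xi_l\|_2\le\beta_l$ and $\sum_l\beta_l^2\le\nu$, then $\mathbb P\{\|\sum_l\xi_l\|_2\ge t\}\le2e^{-t^2/(2\nu)}$.*

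**Theorem A.2** (Matrix Chernoff [21]). *Let $X_i$ be independent $n\times n$ matrices with $0\preceq X_i\preceq RI$ and $\sum_i\mathbb EX_i\preceq\mu I$. Then $\mathbb P\{\|\sum_iX_i\|_2\ge t\}\le n2^{-t/R}$ for $t\ge2e\mu$.*

*Proof of Lemma 3.1.* Let $z_i=L^{+/2}(a_i-s_i)$. Row sums are preserved, so $\mathrm{err}(A-S)^2=\|\sum_iz_iz_i^\top\|_2$.

Given $\Pi_i$, a stratum $C$ with sampled index $l$ contributes $\sum_{j\in C}a_{ij}L^{+/2}(\delta_j-\delta_l)$ to $z_i$. This vector has mean zero and norm at most $a_i(C)\operatorname{diam}_rC$. By Theorem A.1, with probability at least $0.95$ every row satisfies $\|z_i\|_2^2\le R:=2\nu\ln(40m)$.

Apply Theorem A.2 to $X_i=z_iz_i^\top\mathbf 1\{\|z_i\|_2^2\le R\}$, with $\mu=5\nu$ and $t=\max\{10e\nu,\,R\log_2(20n)\}$. Then $t=O(\Lambda^2\nu)$, and the additional failure probability is at most $0.05$. ∎

## A.2 Proof of Lemma 3.2

When entries are packed with capacity $c$, any two consecutive strata of the scan have total mass above $c$. The number of strata is therefore at most

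$$1+2\sum_j\min(1,a_j/c),\tag{3}$$

and every stratum other than a singleton has mass at most $c$.

*Proof.* Weighted metric $k$-median has a polynomial-time constant-factor approximation [10]. Use it to find a set $X$ of at most $k$ centers with
$$M=\sum_ja_jD(j,X)=O(\operatorname{med}_k(a,D)).$$
Make each center in the support of $a$ a singleton. If $M=0$, we are done.

Otherwise, group the remaining indices by their nearest center and by the power of two $\rho_j$ with $\rho_j/2<D(j,X)\le\rho_j$. There are $O(k\Lambda)$ groups, and $\sum_ja_j\rho_j\le2M$. A group at scale $\rho$ has diameter at most $2\rho$. Pack it with capacity $M/(k\rho)$.

By (3), there are $O(k\Lambda)$ strata in total. A stratum $C$ at scale $\rho$ contributes at most $4(M/k)\,a(C)\rho$ to $V_D$. Hence $V_D(\Pi)\le8M^2/k$. ∎

## A.3 Proof of Lemma 3.3

*Proof.* **Step 1: levels.** For $\mu>0$, let $G_\mu=(L+\mu I)^{-1}$. We have $1/(\mu n)\le G_\mu(u,u)\le1/\mu$ and $G_\mu/2\preceq G_{2\mu}\preceq G_\mu$.

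Define the *level* of $u$ to be the smallest power of two $\mu$ with $G_\mu(u,u)\le\sigma^2$. At this level, $G_\mu(u,u)>\sigma^2/2$. All levels lie in $[1/(n\sigma^2),\,2/\sigma^2]$, so there are $O(\log n)$ of them.

For $u$ of level $\mu$, put $p_u=G_\mu(\cdot,u)/G_\mu(u,u)$. Then $p_u(u)=1$ and

$$Q(p_u)\le p_u^\top(L+\mu I)p_u=1/G_\mu(u,u)\le2/\sigma^2.\tag{4}$$

We claim that

$$\text{if $u$ and $v$ have the same level and }p_u(v)>1/2,\text{ then }r(u,v)^2\le2\sigma^2.\tag{5}$$

Assume $u\ne v$ and let $K=[n]\setminus\{u,v\}$. The Schur complement of $L+\mu I$ onto $\{u,v\}$ has off-diagonal entry $-c(\mu)$, where
$$c(\mu)=\omega_{uv}+\omega_{uK}(L_{KK}+\mu I)^{-1}\omega_{Kv}.$$
The matrix $(L_{KK}+\mu I)^{-1}$ is entrywise nonnegative. By the resolvent identity, it is entrywise nonincreasing in $\mu\ge0$. Hence $c(\mu)\le c(0)=1/r(u,v)^2$.

The same Schur complement is the inverse of the $2\times2$ block of $G_\mu$ on $\{u,v\}$. Therefore

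$$c(\mu)=\frac{G_\mu(u,v)}{G_\mu(u,u)G_\mu(v,v)-G_\mu(u,v)^2}\ge\frac{p_u(v)}{G_\mu(v,v)}\ge\frac1{2\sigma^2},$$

which proves (5).

Now define
$$\psi_u=\min\big\{(2p_u-1)_+,\ (1-\lambda d(\cdot,u)/\sigma)_+\big\}.$$
Then $0\le\psi_u\le1$ and $\psi_u(u)=1$. If $v$ has the level of $u$ and $\psi_u(v)>0$, then $r(u,v)+\lambda d(u,v)\le3\sigma$ by (5).

Across an edge $\{j,l\}$, the function $\psi_u$ changes by at most $\max\{2|p_u(j)-p_u(l)|,\ \lambda d(j,l)/\sigma\}$. So (4) gives, for every nonempty $N\subseteq[n]$,

$$\sum_{\{j,l\}}\omega_{jl}\max_{u\in N}(\psi_u(j)-\psi_u(l))^2\le\frac{8|N|+\lambda^2}{\sigma^2}.\tag{6}$$

**Step 2: reducing overlap.** Given an ordering of $N$, put
$$\varphi_u^N=\max_{u'\le u}\psi_{u'}-\max_{u'<u}\psi_{u'},$$
where the maxima run over $N$ and an empty maximum is zero. Then $0\le\varphi_u^N\le\psi_u$ and $\sum_{u\in N}\varphi_u^N=\max_{u\in N}\psi_u$.

Choose the ordering uniformly at random and fix a vertex $v$. If $\varphi_u^N(v)>0$, then $\psi_u(v)$ is a strict record in the ordered sequence. After breaking ties by a fixed rule, the number of records $\mathcal R$ is a sum of independent Bernoulli variables with means $1,1/2,\dots,1/|N|$. Hence $\mathbb E2^{\mathcal R}=|N|+1$. By Markov's inequality and a union bound, some ordering puts every vertex in at most $\beta=\lceil\log_2(n(n+1))\rceil$ supports. Fix such an ordering for each $N$.

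Across an edge, at most $2\beta$ of the functions $\varphi_u^N$ change. Each changes by at most twice the largest change among the $\psi_u$ with $u\in N$. By (6),

$$\sum_{u\in N}Q(\varphi_u^N)\le\frac{8\beta(8|N|+\lambda^2)}{\sigma^2}.\tag{7}$$

For any $N'\subseteq N$ we also have $\sum_{u\in N'}\varphi_u^N\le\max_{u\in N'}\psi_u$. To see this at a vertex $v$, take the last $u\in N'$ with $\varphi_u^N(v)>0$, if there is one. The sum over all indices up to $u$ equals $\psi_u(v)$. Consequently,

$$\sum_{u\in N\setminus N'}\varphi_u^N\ \ge\ \max_{u\in N}\psi_u-\max_{u\in N'}\psi_u.\tag{8}$$

**Step 3: controlling individual energies.** Treat each level separately, starting with $N$ equal to the whole level. Repeat the following.

- If $|N|<\lambda^2$, set $\varphi_u=\varphi_u^N$ for all $u\in N$, add $N$ to $U$, and stop. By (7), these functions have total energy at most $72\beta\lambda^2/\sigma^2$.
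- Otherwise, let $N'=\{u\in N:Q(\varphi_u^N)>144\beta/\sigma^2\}$. By (7), $|N'|\le|N|/2$. Set $\varphi_u=\varphi_u^N$ for $u\in N\setminus N'$, and continue with $N'$.

There are $O(\log n)$ levels and $O(\log n)$ repetitions per level, which gives (a) and (c). By telescoping (8), the sum of the $\varphi_u$ over a level dominates the maximum of the $\psi_u$ over that level. At a vertex $v$ of the level, this maximum is $1$. Every $u$ in the level with $\varphi_u(v)>0$ has $\psi_u(v)>0$, and so satisfies $r(u,v)+\lambda d(u,v)\le3\sigma$. This proves (b). ∎

## A.4 Proof of Lemma 3.4

*Proof.* Let $e_i=a_i-s_i^*$, and let $T_i\neq\emptyset$ be the support of $s_i^*$. By assumption,

$$\sum_i(e_i^\top f)^2\le\tau^2Q(f)\quad\text{for all }f.\tag{9}$$

Fix $\lambda$ and $\sigma$, write $D=r+\lambda d$, and take the functions of Lemma 3.3. Property (a) and Cauchy–Schwarz on each edge give

$$Q\Big(\sum_{u\in Y}\varphi_u\Big)\lesssim\sum_{u\in Y}Q(\varphi_u)\quad\text{for every }Y\subseteq[n].\tag{10}$$

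Put $h=\sum_{u\notin U}\varphi_u$ and $h'=\sum_{u\in U}\varphi_u$, and define

$$b_i(\lambda,\sigma)=\sigma|e_i^\top h|,\qquad c_i(\lambda,\sigma)=\frac\sigma\lambda\Big((e_i^\top h')^2+\sum_{u\in U}(e_i^\top\varphi_u)^2\Big)^{1/2}.$$

By (9), (10) and property (c), we have $\sum_ib_i(\lambda,\sigma)^2\lesssim n\tau^2$ and $\sum_ic_i(\lambda,\sigma)^2\lesssim\tau^2$.

Fix a row $i$. Let $X_\sigma$ be the set of $u$ for which $\varphi_u$ is nonzero somewhere on $T_i$. By (a) and (b), $1\le|X_\sigma|\lesssim k_i$. Consider

$$g=\sum_{u\notin X_\sigma}\varphi_u=h-\sum_{u\in X_\sigma\setminus U}\varphi_u+\Big(h'-\sum_{u\in X_\sigma\cap U}\varphi_u\Big).$$

This function is nonnegative and vanishes on $T_i$, so $a_i^\top g=e_i^\top g$. By (b), $g(v)\ge1$ whenever $D(v,X_\sigma)>3\sigma$.

We bound the inner product of $e_i$ with each of the three terms of $g$. The first has absolute value $b_i(\lambda,\sigma)/\sigma$. The second is $\lesssim\tau\sqrt{k_i}/\sigma$ by (9), (10) and (c). The third is at most $\sqrt{1+|X_\sigma|}\,\lambda c_i(\lambda,\sigma)/\sigma$ by Cauchy–Schwarz. Since $a_i\ge0$,

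$$\sigma\,a_i\big(\{v:D(v,X_\sigma)>3\sigma\}\big)\lesssim b_i(\lambda,\sigma)+\sqrt{k_i}\,\big(\tau+\lambda c_i(\lambda,\sigma)\big).\tag{11}$$

Because $r\le D\le(1+m)r$, there is a fixed set of $O(\Lambda)$ powers of two $\sigma$ whose intervals $(3\sigma,6\sigma]$ cover all nonzero values of $D$. Let $X$ be the union of the corresponding sets $X_\sigma$. Then $|X|\lesssim k_i$ and

$$\sum_ja_{ij}D(j,X)\le\sum_\sigma6\sigma\,a_i\big(\{v:D(v,X_\sigma)>3\sigma\}\big).$$

Let $b_i$ and $c_i$ be the maxima of $b_i(\lambda,\sigma)$ and $c_i(\lambda,\sigma)$ over the $O(\Lambda^2)$ pairs $(\lambda,\sigma)$. Their sums of squares obey the stated bounds, and (11) completes the proof. ∎

## A.5 Proof of Theorem 3.5

*Proof.* We first show that the algorithm stops doubling at some $s\lesssim\mathrm{OPT}_\tau+n$.

Consider any iteration. Since $Z\succeq0$ and $\operatorname{tr}Z=1$, we have $d\le r$ and
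$$\sum_{\{u,v\}}\omega_{uv}d(u,v)^2=\operatorname{tr}(ZL^{+/2}LL^{+/2})\le1.$$
Apply Lemma 3.4 to an optimal $S^*$, so that $\sum_ik_i=\mathrm{OPT}_\tau$.

Let $\lambda_i$ be the largest power of two in $[1,m]$ with $\lambda_ic_i\le\tau$, or $1$ if there is none. Since $c_i\lesssim\tau$, we have $\lambda_ic_i\lesssim\tau$ in both cases. By maximality, $\lambda_i^{-2}\le4/m^2+4c_i^2/\tau^2$, and hence

$$\sum_i\lambda_i^{-2}\lesssim1.\tag{12}$$

Put $\alpha_i=\sqrt{k_i}\,\tau+b_i$ and $K_i=\lceil B\alpha_i^2/\tau^2\rceil$, where $B=C_1\Lambda^{C_1}$ for a large absolute constant $C_1$. Then $K_i\ge k_i'$, so
$$\operatorname{med}_{K_i}(a_i,r+\lambda_id)\lesssim\alpha_i.$$
Let $\Pi_i$ be the listed partition for $(K_i,\lambda_i)$, or the partition into singletons if $K_i>n$. By Lemma 3.2,

$$|\Pi_i|=O(K_i\Lambda),\qquad V_{r+\lambda_id}(\Pi_i)\lesssim\tau^2/B,$$

with hidden factors independent of $B$. Both $V_r(\Pi_i)$ and $\lambda_i^2V_d(\Pi_i)$ are at most $V_{r+\lambda_id}(\Pi_i)$. By (12), a large enough $C_1$ therefore ensures that $V_r(\Pi_i)\le\nu$ for all $i$ and $\sum_iV_d(\Pi_i)\le\nu$.

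Moreover, $\sum_i\alpha_i^2/\tau^2\lesssim\mathrm{OPT}_\tau+n$. Thus $\sum_i|\Pi_i|\le s_0$ for some $s_0\lesssim\mathrm{OPT}_\tau+n$ that does not depend on $Z$. Once $s\ge s_0$, the minima in step 3 sum to at most $2$. The final value of $s$ is therefore at most $2s_0$, and the running time is polynomial.

Now consider the last run of step 3, and write $M_t=\sum_iL^{+/2}H(\Pi_i^t)L^{+/2}$. By (2),

$$\operatorname{tr}M_t\le\sum_iV_r(\Pi_i^t)\le m\nu,\qquad\operatorname{tr}(ZM_t)\le\sum_iV_d(\Pi_i^t)\le2\nu.$$

We use the Golden–Thompson inequality $\operatorname{tr}e^{Y+X}\le\operatorname{tr}(e^Ye^X)$, together with $e^X\preceq I+2X$ for $0\preceq X\preceq I$. They show that each iteration multiplies $\operatorname{tr}e^Y$ by at most $1+4/m$. At the end, $\|Y\|_2\le\ln n+4T/m$, so

$$\Big\|\frac1T\sum_tM_t\Big\|_2\le\nu\Big(\frac{m\ln n}T+4\Big)\le5\nu.$$

The random partitions of step 4 thus satisfy Lemma 3.1, and $\mathrm{err}(A-S)\le\tau$ with probability at least $0.9$. Each iteration uses at most $2s$ strata in total, so $\mathbb E\,\mathrm{nnz}(S)\le2s$. By Markov's inequality, $\mathrm{nnz}(S)\le20s$ with probability at least $0.9$. ∎

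## A.6 Proof of Theorem 3.6 and Corollary 3.7

*Proof.* Suppose that deleting $k$ entries of $y\ge0$ leaves mass $t$. Then $\kappa=\kappa_\tau(y)$ satisfies $\kappa\le k+t\sqrt\kappa/\tau$, and therefore

$$\kappa_\tau(y)\le2k+t^2/\tau^2.\tag{13}$$

Deleting the entries above $\theta_\tau(y)$ gives $k\le\kappa_\tau(y)$ and $t^2\le\tau^2\kappa_\tau(y)$. Applying (13) with $\tau_0$ in place of $\tau$ yields

$$N_{\tau_0}(A)\le(2+\tau^2/\tau_0^2)N_\tau(A)\lesssim N_\tau(A).\tag{14}$$

**Lower bound.** Let $E=A-S^*$ have $\mathrm{err}(E)\le\tau$. Let $T_i$ be the support of row $i$ of $S^*$, and let $s=\sum_i|T_i|\ge m$.

The function $\mathbf 1-\mathbf 1_{T_i}$ has energy at most $4|T_i|$, so $a_i([n]\setminus T_i)\le2\tau\sqrt{|T_i|}$. By (13), $\sum_i\kappa_\tau(a_i)\le6s$.

Next fix a side length $\ell$. For each dyadic square of this side, put $\phi_\square(j)=(1-\operatorname{dist}_\infty(j,\square)/\ell)_+$. Each beamlet lies in at most $9$ supports, and $Q(\phi_\square)\le18$. If $\Phi$ has these functions as columns, then $Q(\Phi c)\le18^2\|c\|_2^2$. Hence $Y=E\Phi$ satisfies $\|Y\|_2\le18\tau$.

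Let $I_\square$ be the set of rows $i$ for which $T_i$ meets the support of $\phi_\square$. Then $\sum_\square|I_\square|\le9s$. For $i\notin I_\square$ we have $Y_{i\square}=a_i^\top\phi_\square\ge a_i(\square)$. Therefore

$$t_\square:=\sum_{i\notin I_\square}a_i(\square)\le|(Y^\top\mathbf 1)_\square|+18\tau\sqrt{|I_\square|}.$$

It follows that $\sum_\square t_\square^2\le2\cdot18^2\tau^2(m+9s)$. By (13), the squares of side $\ell$ contribute $O(s)$ to $N_\tau(A)$. Summing over the $J$ side lengths gives $N_\tau(A)=O(J\cdot\mathrm{OPT}_\tau)$.

**Error of Algorithm 2.** Let $\Delta_\square$ be the mean of $x$ on $\square$ minus its mean on the parent square. The Laplacian of an $\ell\times\ell$ grid has spectral gap $4\sin^2(\pi/(2\ell))\ge4/\ell^2$. So the sum of $\Delta_\square^2$ over the four children of a square is at most the energy of $x$ inside that square. Consequently, $\sum_\square\Delta_\square^2\le JQ(x)$.

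Telescoping gives

$$(x_j-x_l)^2\le2J\sum_{\square:\,|\square\cap\{j,l\}|=1}\Delta_\square^2.$$

In particular, $r^2\le2J^2$. By (2),

$$\sum_ix^\top H(\Pi_i)x\le2J\sum_\square\Delta_\square^2\sum_i\sum_{C\in\Pi_i}a_i(C\cap\square)\,a_i(C\setminus\square).$$

If $\square$ meets $C$ without containing it, then $\square$ lies strictly inside the common home of $C$. It is therefore not heavy for row $i$, and $a_i(C)\le\theta_\square$. The inner double sum is thus at most $\theta_\square\sum_i\min(a_i(\square),\theta_\square)=\tau_0^2$, and it vanishes if $A\mathbf 1_\square=0$. Hence $\sum_iH(\Pi_i)\preceq2J^2\tau_0^2L$.

Every stratum of row $i$ other than a singleton has mass at most $\theta_i$. So
$$V_r(\Pi_i)\le2J^2\theta_i\sum_j\min(a_{ij},\theta_i)=2J^2\tau_0^2.$$
Lemma 3.1 with $\nu=2J^2\tau_0^2$ gives $\mathrm{err}(A-S)\le\tau$ with probability at least $0.9$.

**Size and running time.** Every threshold is at least $\tau_0/\sqrt{\max(m,n)}$, so there are $O(\Lambda)$ possible capacities. If row $i$ has $\eta_i$ heavy squares, it has $O(\Lambda)(1+\eta_i)$ groups. By (3), its number of strata is at most

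$$O(\Lambda)(1+\eta_i)+4\sum_j\min\Big(1,\frac{a_{ij}}{\min(\tau_0,\theta_i)}\Big)+4\sum_{\square\text{ not heavy}}\frac{a_i(\square)}{\theta_\square}.$$

If $\theta_i\le\tau_0$, the middle sum equals $\kappa_{\tau_0}(a_i)$. Otherwise $\kappa_{\tau_0}(a_i)<1$, so all entries are below $\theta_i$. The row sum is then $\tau_0^2/\theta_i<\tau_0$, and the middle sum is below $1$.

Summing over the rows and using (14) gives $\mathrm{nnz}(S)=O(\Lambda)N_{\tau_0}(A)\lesssim N_\tau(A)$. Together with the error bound and the lower bound, this proves all the size claims.

Each nonzero of $A$ lies in $J$ squares. The thresholds, homes and groups can therefore be computed by sorting and scanning $O(J\,\mathrm{nnz}(A))$ numbers.

**Corollary 3.7.** For $y$ of length $q$, inequality (13) with $k=0$ gives $\kappa_\tau(y)\le\min(q,\|y\|_1^2/\tau^2)\le\sqrt q\,\|y\|_1/\tau$. Hence $N_\tau(A)\le m+(\sqrt n+J\sqrt m)\|A\|_1/\tau$. ∎

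## A.7 Proof of Theorem 3.8

*Proof.* The square root of each voxel's penalty is a nonnegative, convex, $1$-Lipschitz function of its dose. Therefore $\sqrt{F_A}$ is convex, and

$$\big|\sqrt{F_A(x)}-\sqrt{F_S(x)}\big|\le\|(A-S)x\|_2\le\tau\|Px\|_2\le\tau\min\big\{\sqrt{F_A(x)},\sqrt{F_S(x)}\big\}.$$

This gives (a). Part (b) follows from $Sx_S\in\mathcal C$.

For (c), put $\delta=\tau\|Px_A\|_2/\gamma$ and $x'=x_A/(1+\delta)$. If $\delta=0$, then $Sx'=Ax_A$. Otherwise, $Sx'$ is a convex combination of $Ax_A$ and $(S-A)x_A/\delta$, and the latter has norm at most $\gamma$. In both cases $x'$ is feasible for the surrogate. By convexity,

$$\sqrt{F_A(x')}\le\sqrt{F_A(x_A)}+\delta\sqrt{F_A(0)}\le\big(1+\tau\sqrt{F_A(0)}/\gamma\big)\sqrt{F_A(x_A)}.$$

Part (a) and the optimality of $x_S$ give $F_A(x_S)\le(1+\tau)^2F_S(x')\le(1+\tau)^4F_A(x')$, which proves (c).

For the converse, fix $x$ with $z=(A-S)x\ne0$. Let $q=\|Px\|_2$ and choose $\bar y=Ax+qz/\|z\|_2$. Then $F_A(x)=2q^2$ and $F_S(x)=(q+\|z\|_2)^2+q^2$. The hypothesis gives $2q\|z\|_2+\|z\|_2^2\le2\tau q^2$, so $\|z\|_2\le\tau q$. ∎
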